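# Full-revenue approximation for unconstrained non-submodular minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many objectives in machine learning are the difference $H=F-G$ of a monotone $\alpha$-weakly DR-submodular cost and a monotone $\beta$-weakly DR-supermodular revenue. The best known guarantee for minimizing them, due to El Halabi and Jegelka, is $F(S^*)/\alpha-\beta G(S^*)+\epsilon$. We show that if cost and revenue can be evaluated separately, one can achieve $F(S^*)/(\alpha\beta)-G(S^*)$. This gains a factor $1/\beta$ whenever the earlier bound is non-trivial. Our algorithm is deterministic, does not need $\alpha$ or $\beta$, and makes $O(d^2\log d)$ queries on $d$ elements. A matching lower bound holds for every value of the optimal cost and revenue. If only $H$ can be evaluated, we still remove the additive error, and we show that the factor $1/\beta$ cannot be gained.

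## 1 Introduction

Selecting features, sensors or experiments means trading the cost of a set against the revenue it brings. If the cost is submodular and the revenue supermodular, the best trade-off can be found in polynomial time (Grötschel et al., 1988). In structured sparse learning and batch Bayesian optimization, these properties hold only up to multiplicative factors. This leads to the problem
$$\min_{S\subseteq V}\ H(S):=F(S)-G(S),\tag{1}$$
where $F$ and $G$ are non-decreasing, $F$ is $\alpha$-weakly DR-submodular, and $G$ is $\beta$-weakly DR-supermodular (see Section 2).

El Halabi & Jegelka (2020) proved that the projected subgradient method (PGM), run on the Lovász extension of $H$, finds a set with
$$H(\hat S)\le \tfrac1\alpha F(S^*)-\beta G(S^*)+\epsilon,\tag{2}$$
where $S^*$ is a minimizer. This bound gives up a $1-\beta$ fraction of the revenue, however cheap $S^*$ is. They also proved that no subexponential algorithm lowers (2) by a fixed amount on all instances. But the right-hand side of (2) is positive on their hard instances, so that result does not cover the regime where (2) is informative. We therefore ask: *Is the loss of revenue necessary?*

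Later work carried the factors in (2) over to online and bandit problems with delays (Lin et al., 2022; Yang et al., 2025). For differences of submodular functions, DC programming yields local optimality (El Halabi et al., 2023). Another line of work treats modular costs and revenues with *diminishing* returns (Sviridenko et al., 2017). There, Harshaw et al. (2019) obtain $F(S^*)-(1-e^{-\gamma})G(S^*)$ when $G$ has submodularity ratio $\gamma$, which also discounts the revenue. To our knowledge, (2) has remained the best guarantee for Problem (1).

We show that the loss can be avoided. The idea is to ignore all revenue up to the profit already in hand, and to take approximate subgradients of what remains. This requires evaluating $F$ as well as $H$. In the applications above, $F$ is a penalty chosen by the user, so its values are available. Our contributions are:

- the guarantee $H(\hat S)\le F(S^*)/(\alpha\beta)-G(S^*)$, with no additive error and $O(d^2\log d)$ queries;
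- a variant of PGM that gains the same factor $1/\beta$ at every number of iterations;
- an extension to noisy evaluations;
- a matching exponential lower bound for every value of $(F(S^*),G(S^*))$, and a proof that separate access to $F$ is necessary;
- multiplicative approximation guarantees for penalized loss and for penalized posterior variance.

## 2 Preliminaries

We first fix notation and recall the result that we improve.

**Notation.** The ground set is $V=\{1,\dots,d\}$, and $F(i|A)=F(A\cup\{i\})-F(A)$. We write $\mathbf 1_A$ for the indicator vector of $A$, $w(A)=\sum_{i\in A}w_i$, and $x_+=\max\{x,0\}$, entrywise for vectors. An ordering $j_1,\dots,j_d$ of $V$ has *prefixes* $S_k=\{j_1,\dots,j_k\}$, with $S_0=\emptyset$. It *sorts* a vector $s$ if $s_{j_1}\ge\dots\ge s_{j_d}$. Running times count operations in exact real arithmetic.

**Set function classes.** A set function is *normalized* if it vanishes at $\emptyset$. The following notions go back to Lehmann et al. (2006) and Bian et al. (2017).

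**Definition 1.** A set function $F$ is *$\alpha$-weakly DR-submodular* if $F(i|A)\ge\alpha F(i|B)$ whenever $A\subseteq B$ and $i\notin B$. It is *$\beta$-weakly DR-supermodular* if $F(i|B)\ge\beta F(i|A)$ for all such $A,B,i$. If both hold, it is *$(\alpha,\beta)$-weakly DR-modular*.

**Submodular minimization.** The *greedy vector* of $H$ for an ordering is given by $\kappa_{j_k}=H(j_k|S_{k-1})$. If $H$ is submodular and the ordering sorts $s$, then $\kappa$ is a subgradient of the Lovász extension at $s$. For Problem (1), El Halabi & Jegelka (2020, Lemma 1) showed that $\kappa(A)\le F(A)/\alpha-\beta G(A)$ for all $A$. Their Theorem 1 and Corollary 1 deduce (2) after $T$ iterations, with $\epsilon=2L\sqrt{d/T}$ and $L=F(V)+G(V)$.

## 3 Approximately submodular minimization

Unless stated otherwise, $F$ and $G$ are normalized and non-decreasing, $F$ is $\alpha$-weakly DR-submodular, and $G$ is $\beta$-weakly DR-supermodular, with $\alpha,\beta\in(0,1]$. Complete proofs are in the Appendix.

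### 3.1 Truncating the revenue

Given an ordering and a level $M\ge0$, let $w^M$ be the greedy vector of $F-(G-M)_+$. Equivalently,
$$w^M(S_k)=F(S_k)-(G(S_k)-M)_+=\min\{F(S_k),\,H(S_k)+M\},\qquad 0\le k\le d.\tag{3}$$

**Lemma 1.** *For every ordering, every $M\ge0$ and every $A\subseteq V$,*
$$w^M(A)\le\tfrac1\alpha F(A)-\beta\,\bigl(G(A)-M\bigr).$$
*Moreover, $\|w^M\|_2\le L$.*

The case $M=0$ is the inequality of El Halabi and Jegelka. The gain comes from the factor $\beta$ in front of $M$. We use the level
$$M=-\min_{0\le k\le d}H(S_k)\ge 0,$$
and call the resulting $w=w^M$ the *truncated vector* of the ordering. By (3) and Lemma 1, it satisfies
$$w(S_k)\ge0\quad\text{for all }k,\tag{4}$$
$$\min_k H(S_k)\le\frac{F(A)}{\alpha\beta}-G(A)-\frac{w(A)}\beta\quad\text{for all }A.\tag{5}$$
It thus suffices to generate orderings until one of them has $w(S^*)\ge0$. Property (4) lets us do so without knowing $S^*$.

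### 3.2 Algorithms and approximation guarantees

Our first algorithm, *truncated PGM*, starts at $s^1=0$. In iteration $t$, it computes the truncated vector $w^t$ of an ordering that sorts $s^t$, and sets
$$s^{t+1}=(s^t-w^t)_+ .$$
It returns the best prefix $\hat S$ seen in any iteration. The update is that of regret matching$^+$ (Tammelin, 2014), and we analyze it like the perceptron (Novikoff, 1962). It needs no step size.

**Theorem 1.** *After $T$ iterations of truncated PGM, for every $A\subseteq V$,*
$$H(\hat S)\le\frac1\beta\left(\frac{F(A)}{\alpha}-\beta G(A)+L\sqrt{\frac{|A|}{T}}\right).$$

For $A=S^*$, the expression in parentheses is at most the earlier bound for the same $T$. An iteration still takes one sort and $O(d)$ queries.

To remove the error term, we switch to cutting planes. A *cut* for an ordering is an affine function $\phi$ on $\mathbb R^d$ with $\phi(\mathbf 1_{S_k})\ge0$ for $k=0,\dots,d$.

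**Lemma 2.** *Suppose an oracle returns a cut for any given ordering. There is a deterministic procedure, using $O(d\log d)$ calls and $\mathrm{poly}(d)$ operations, such that for every $A\subseteq V$ some returned cut has $\phi(\mathbf 1_A)\ge0$.*

The proof combines the method of inscribed ellipsoids (Tarasov et al., 1988) with dimension reduction along thin directions (Grötschel et al., 1988; Jiang, 2023). Like Ene & Nguyen (2026), we track one potential through all reductions. Their algorithm infers precedence constraints from submodularity, which we cannot do. We instead query points whose coordinates are well separated.

Applying Lemma 2 to truncated vectors gives our main result.

**Theorem 2.** *There is a deterministic algorithm that does not know $\alpha$ or $\beta$, makes $O(d^2\log d)$ queries to $F$ and $G$, performs $\mathrm{poly}(d)$ operations, and returns $\hat S$ with*
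$$H(\hat S)\le\min_{A\subseteq V}\left\{\frac{F(A)}{\alpha\beta}-G(A)\right\}.\tag{6}$$
*With queries to $H$ alone, the same resources suffice for*
$$H(\hat S)\le\min_{A\subseteq V}\left\{\frac{F(A)}{\alpha}-\beta G(A)\right\}.\tag{7}$$

Both minima are non-positive, and (6) is exactly $1/\beta$ times (7). For example, let $\alpha=1$, $\beta=0.1$, $F(S^*)=1$ and $G(S^*)=100$. The optimum is $-99$, the bound (2) is $-9+\epsilon$, and (6) is at most $-90$. For modular costs, (6) also implies the guarantee of Harshaw et al. whenever $\gamma\le\beta$.

The query bound replaces the $O(d^2L^2/\epsilon^2)$ queries used for (2). It matches the bound of Ene & Nguyen (2026) for exact submodular minimization, the case $\alpha=\beta=1$. We have not optimized the number of arithmetic operations.

Non-increasing functions, for which $\alpha,\beta\ge1$, are handled by complementation, as in El Halabi & Jegelka (2020).

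**Corollary 1.** *If $F$ and $G$ are instead non-increasing with $F(V)=G(V)=0$, the same resources suffice for $H(\hat S)\le\min_A\{\alpha\beta F(A)-G(A)\}$.*

### 3.3 Extension to noisy evaluations

Lemma 2 does not require the cuts to come from a set function. The algorithm therefore tolerates errors, even adversarial ones that change between calls.

**Proposition 1.** *Suppose every oracle answer is within $\xi$ of the true value. With the resources of Theorem 2, one can find $\hat S$ such that, for all $A$,*
$$H(\hat S)\le\frac{F(A)}{\alpha\beta}-G(A)+\Bigl(\frac{4|A|}\beta+2\Bigr)\xi .$$
*With queries to $H$ alone, one obtains $H(\hat S)\le F(A)/\alpha-\beta G(A)+(2|A|+1)\xi$.*

If each answer is accurate with probability $1-\delta$, a union bound gives failure probability $O(\delta d^2\log d)$. The second statement yields (2) from accuracy $\xi=\epsilon/(3d)$. This is the same order of accuracy as in El Halabi & Jegelka (2020, Proposition 3), but the number of queries no longer depends on $L$ or $\epsilon$.

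### 3.4 Inapproximability result

Each bound in Theorem 2 is the best possible function of the optimal cost and revenue in its oracle model.

**Theorem 3.** *Fix $\alpha,\beta\in(0,1]$, $0\le a<b$ and $\delta>0$. For each model below, there is $c>0$ such that, for all large $d$, some distribution over instances of Problem (1) has the following properties. The cost $F$ is $(\alpha,\alpha)$-weakly DR-modular, the revenue $G$ is $(\beta,\beta)$-weakly DR-modular, and some minimizer has $F(S^*)=a$ and $G(S^*)=b$. Every randomized algorithm making at most $e^{cd}$ queries returns, with probability at least $1-e^{-cd}$, a set with*

1. *$H(\hat S)\ge\min\{0,\ a/(\alpha\beta)-b\}-\delta$, if it can query $F$ and $G$;*
2. *$H(\hat S)\ge\min\{0,\ a/\alpha-\beta b\}-\delta$, if it can only query $H$.*

*Proof sketch.* We hide a random set, as in Feige et al. (2011) and Svitkina & Fleischer (2011). On one half of the ground set, cost equals revenue on every set the algorithm sees, while the hidden set has a revenue-to-cost ratio of up to $1/(\alpha\beta)$. The other half supplies the remaining revenue at no cost. In the second model, we mix into this half a few expensive elements, which values of $H$ do not reveal. An algorithm that cannot avoid them collects only about a $\beta$ fraction of the free revenue. ∎

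El Halabi and Jegelka asked whether (2) can be improved if $F$, like $G$, is weakly DR-modular. For the classes in Theorem 3, the factors cannot be improved in their oracle model. With separate oracles, the possible improvement is exactly $1/\beta$.

## 4 Applications

We revisit the two applications of El Halabi & Jegelka (2020). In both, the revenue is the decrease of an error measure. Since $G$ has coefficient one in (6), the initial error cancels from the guarantee.

### 4.1 Structured sparse learning

Consider minimizing $\ell(x)+\lambda F(\mathrm{supp}(x))$, where $\ell$ is a convex loss and $F$ is a regularizer as in Section 3. The revenue is $G^\ell(S)=\ell(0)-\min_{\mathrm{supp}(x)\subseteq S}\ell(x)$. Suppose $\ell(x)=\ell_0(x)-z^\top x$, where $\ell_0$ is smooth and strongly convex and $z$ has a continuous density. Then $G^\ell$ is almost surely $\beta$-weakly DR-supermodular for some $\beta>0$ (El Halabi & Jegelka, 2020, Proposition 5).

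Apply Theorem 2 to $\lambda F-G^\ell$, and let $\hat x$ minimize $\ell$ among vectors supported in $\hat S$. Adding $\ell(0)$ to (6) gives
$$\ell(\hat x)+\lambda F(\mathrm{supp}(\hat x))\le\min_x\Bigl\{\ell(x)+\frac{\lambda}{\alpha\beta}F(\mathrm{supp}(x))\Bigr\}.$$
For non-negative losses, this is a $1/(\alpha\beta)$-approximation. The corresponding consequence of (2) contains the term $(1-\beta)\ell(0)$, which can be arbitrarily larger than the optimal value.

### 4.2 Batch Bayesian optimization

Consider a Gaussian process on $d$ candidate points, with noise variance $\sigma^2$ and a positive definite kernel matrix with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$. Let $\mathrm{Var}(S)$ be the total posterior variance after observing $S$. The revenue $G(S)=\mathrm{Var}(\emptyset)-\mathrm{Var}(S)$ is non-decreasing and $(\beta,\beta)$-weakly DR-modular with $\beta=\bigl(\frac{\lambda_{\min}}{\sigma^2+\lambda_{\min}}\bigr)^2\frac{\lambda_{\min}}{\lambda_{\max}}$ (El Halabi & Jegelka, 2020, Proposition 6). For any cost $F$ as in Section 3, Theorem 2 gives
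$$\mathrm{Var}(\hat S)+F(\hat S)\le\min_A\Bigl\{\mathrm{Var}(A)+\frac{F(A)}{\alpha\beta}\Bigr\}.$$

## 5 Conclusion

Truncating the revenue at the current profit improves the guarantee for Problem (1) by a factor $1/\beta$. The resulting bound is attained without additive error and is optimal for every optimal cost and revenue. We leave open the best guarantee when $F$ is closer to supermodular, or $G$ closer to submodular, than in Theorem 3.

## Appendix A: Proofs for Section 3

### A.1 Proofs for Section 3.1

**Proof of Lemma 1.** Let $f$, $g$ and $u$ be the greedy vectors of $F$, $G$ and $(G-M)_+$. They are non-negative and $w^M=f-u$, so $\|w^M\|_2\le f(V)+u(V)\le L$.

For the cost, weak DR-submodularity and telescoping give
$$f(A)\le\frac1\alpha\sum_{l:\,j_l\in A}F(j_l\,|\,A\cap S_{l-1})=\frac{F(A)}\alpha .$$

For the revenue, fix $k$. If $l>k$, then $S_k\cup(A\cap S_{l-1})\subseteq S_{l-1}$. Weak DR-supermodularity, telescoping and monotonicity give
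$$\begin{aligned}g(A\setminus S_k)&\ge\beta\sum_{l>k:\,j_l\in A}G\bigl(j_l\,|\,S_k\cup(A\cap S_{l-1})\bigr)\\&=\beta\bigl(G(A\cup S_k)-G(S_k)\bigr)\ \ge\ \beta\bigl(G(A)-G(S_k)\bigr).\end{aligned}\tag{8}$$

It remains to show $u(A)\ge\beta(G(A)-M)$. This is clear if $M\ge G(V)$. Otherwise, choose $k\ge1$ with $G(S_{k-1})\le M<G(S_k)$, and write $M=\theta G(S_{k-1})+(1-\theta)G(S_k)$ with $\theta\in(0,1]$. Then $u_{j_l}=0$ for $l<k$, $u_{j_k}=G(S_k)-M=\theta g_{j_k}$, and $u_{j_l}=g_{j_l}$ for $l>k$. Applying (8) at $k-1$ and $k$,
$$u(A)=\theta\,g(A\setminus S_{k-1})+(1-\theta)\,g(A\setminus S_k)\ge\beta\bigl(G(A)-M\bigr).\qquad∎$$

### A.2 Proofs for Section 3.2

**Proof of Theorem 1.** Let $j_1,\dots,j_d$ be the ordering used in iteration $t$, and put $s^t_{j_{d+1}}=0$. Since $s^t\ge0$, (4) gives
$$\langle w^t,s^t\rangle=\sum_{k=1}^d\bigl(s^t_{j_k}-s^t_{j_{k+1}}\bigr)\,w^t(S_k)\ge0 .$$
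Hence $\|s^{t+1}\|_2^2\le\|s^t-w^t\|_2^2\le\|s^t\|_2^2+L^2$, and $\|s^{T+1}\|_2\le L\sqrt T$. Also $s^{t+1}\ge s^t-w^t$ entrywise, so
$$-\sum_{t=1}^Tw^t(A)\le s^{T+1}(A)\le L\sqrt{|A|\,T}.$$
Some $t$ therefore has $-w^t(A)\le L\sqrt{|A|/T}$. Apply (5) to that iteration. ∎

Lemma 2 needs three facts about ellipsoids. They are variants of standard facts from the method of inscribed ellipsoids, and we prove the forms we use. Let $\mathbb B$ be the Euclidean unit ball. The *size* of an ellipsoid is the product of its semi-axes, taken to be $1$ in dimension zero. Let $\Psi(K)$ be the largest size of a full-dimensional ellipsoid in $K$.

**Lemma 3.** *Let $K\subset\mathbb R^m$ be a convex body, $m\ge1$, and let $E=x+Q\mathbb B\subseteq K$ have size at least $\Psi(K)/1.001$.*

*(a) If $K$ contains an $(m-1)$-dimensional ellipsoid of size $\psi$ and a point at distance $h$ from its hyperplane, then $\Psi(K)\ge\psi h/(2em)$.*

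*(b) $K\subseteq x+6mQ\mathbb B$.*

*(c) If $K'\subseteq K$ is a convex body and some $y\in x+\frac14Q\mathbb B$ is not interior to $K'$, then $\Psi(K')\le0.995\,\Psi(K)$.*

*Proof.* (a) Call the ellipsoid $E'$, its center $x'$, and the point $p$. Then $K$ contains the cylinder $(1-\frac1m)E'+\frac1m[x',p]$. This cylinder contains an ellipsoid of size $(1-\frac1m)^{m-1}\psi\frac h{2m}\ge\frac{\psi h}{2em}$.

For (b) and (c), apply an affine map so that $E=\mathbb B$. Then $1\le\Psi(K)\le1.001$.

(b) For nonzero $p\in K$, apply (a) to $p$ and $\mathbb B\cap p^\perp$. This gives $\|p\|\le2.002\,em\le6m$.

(c) Let $E'=p+C\mathbb B\subseteq K'$, with $C$ symmetric positive definite. We show that $K$ contains an ellipsoid of size at least $\sqrt{\frac{129}{128}\det C}$. It follows that $\det C\le\frac{128}{129}(1.001)^2<0.995$.

Suppose first that $C$ has an eigenvalue outside $[\frac12,2]$. By convexity, $K$ contains $\frac p2+\frac{I+C}2\mathbb B$. We have $\frac{1+t}2\ge\sqrt t$ for all $t>0$, and $\frac{1+t}2\ge\sqrt{9t/8}$ for $t\notin[\frac12,2]$. So this ellipsoid has size at least $\sqrt{\frac98\det C}$.

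Otherwise, $E'$ contains the ball of radius $\frac12$ around $p$. Thus $\|p-y\|\ge\frac12$ and $\|p\|\ge\frac14$. Let $h$ be the support function of $K-p/2$. Since $E,E'\subseteq K$,
$$h(v)+\tfrac12p^\top v\ge\|v\|,\qquad h(v)-\tfrac12p^\top v\ge\|Cv\| .$$
Adding these shows $h\ge0$. Multiplying them and using $\|v\|\|Cv\|\ge v^\top Cv$ shows $h(v)^2\ge v^\top(C+\frac14pp^\top)v$. Hence $K$ contains an ellipsoid whose squared size is
$$\det\bigl(C+\tfrac14pp^\top\bigr)=\bigl(1+\tfrac14p^\top C^{-1}p\bigr)\det C\ge\tfrac{129}{128}\det C.\qquad∎$$

We also use one algorithmic result. Suppose a polytope is given by $n$ inequalities in $\mathbb R^m$, lies in $[-1,2]^m$, and contains a ball of radius $r\le 1/2$. Then an ellipsoid $E$ as in Lemma 3 can be computed in $\mathrm{poly}(n,m,\log(1/r))$ operations (Khachiyan & Todd, 1993). The starting point for that algorithm, the center of an inscribed ball of radius $r/2$, is found within the same bound by the ellipsoid method.

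**Proof of Lemma 2.** Suppose some $A$ has $\phi(\mathbf 1_A)<0$ for every returned cut. We describe a procedure that does not depend on $A$. We show that, under this supposition, every step can be executed and a contradiction is reached within the stated budget. The lemma follows by halting the procedure whenever a step fails or the budget runs out.

*State.* Let $r=1/(500d^3)$. We maintain a partition of $V$ into two possibly empty sets $V_{\rm in},V_{\rm out}$ and blocks $B_1,\dots,B_m$. We identify $y\in\mathbb R^m$ with $\mathbf 1_{V_{\rm in}}+\sum_iy_i\mathbf 1_{B_i}\in\mathbb R^d$. We also maintain a polytope $K\subseteq[-r,1+r]^m$. The invariant is
$$\mathbf 1_A\text{ corresponds to some }z\in\{0,1\}^m,\quad\text{and}\quad z+[-r,r]^m\subseteq K.\tag{9}$$
Initially, the blocks are the $d$ singletons and $K=[-r,1+r]^d$.

While $m\ge1$, compute $E=x+Q\mathbb B$ as in Lemma 3. Let $\lambda_1,\dots,\lambda_N$ be the affine functions $y_i$, $y_i-1$ and $y_i-y_j$ for $i<j$, so that $N\le2d^2$. Put $\nu_l=\|Q^\top\nabla\lambda_l\|$, and perform one of the following two steps.

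*Reduction step: some $\nu_l\le1/(13d)$.* By Lemma 3(b), $|\lambda_l(z)-\lambda_l(x)|\le6/13$. So $\lambda_l(z)$ is the integer nearest to $\lambda_l(x)$. This reveals either an equality $z_i=z_j$ or the value of some $z_i$.

In the first case, merge $B_i$ into $B_j$ and intersect $K$ with $\{y_i=y_j\}$. In the second, move $B_i$ into $V_{\rm in}$ or $V_{\rm out}$ and intersect $K$ with $\{y_i=z_i\}$. Deleting coordinate $i$ gives a polytope $K'$ that satisfies (9).

To bound $\Psi(K')$, replace the coordinate $y_i$ by $y_i-y_j$ or $y_i-z_i$, respectively. This map preserves volume. It places $K'$ in a coordinate hyperplane, and the point $z+r\mathbf 1_{\{i\}}\in K$ at distance $r$ from it. By Lemma 3(a), $\Psi(K')\le(6d/r)\Psi(K)$.

*Cutting step: all $\nu_l>1/(13d)$.* Write $\lambda_l(x+Qu)=\nu_l(v_l^\top u-b_l)$ with unit vectors $v_l$. We first find a point far from all the hyperplanes $\lambda_l=0$, using the sign argument of Bang (1951).

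Let $\eta=1/(4N)$. For signs $\sigma\in\{\pm1\}^N$, put $u=\eta\sum_l\sigma_lv_l$, so that $\|u\|\le\frac14$. Starting from arbitrary signs, flip $\sigma_l$ whenever $|v_l^\top u-b_l|<\eta/2$. Each flip increases $\|u\|^2-2\eta\sum_l\sigma_lb_l$ by
$$4\eta^2-4\eta\sigma_l(v_l^\top u-b_l)>2\eta^2 .$$
Only indices with $|b_l|\le1$ are ever flipped, so the total increase is at most $\frac1{16}+4\eta N<2$. The process thus stops within $16N^2$ flips. At that point, $y=x+Qu\in K$ satisfies
$$|\lambda_l(y)|\ge\frac1{13d}\cdot\frac1{8N}\ge2r\quad\text{for all }l .$$
Since $K\subseteq[-r,1+r]^m$, the coordinates of $y$ lie in $[2r,1-2r]$. They differ pairwise by at least $2r$.

Query an ordering that lists $V_{\rm in}$, then the blocks by decreasing $y_i$, then $V_{\rm out}$. Let $\phi$ be the returned cut. Every point of $y+[-r,r]^m$ lies in the unit cube and is sorted by this ordering. It is therefore a convex combination of prefix indicators, and $\phi$ is non-negative there. As $\phi$ is affine, for $\|\Delta\|_\infty\le r$ we get
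$$\phi(z+\Delta)-\phi(y)=\phi(z)-\phi(y-\Delta)<0 .$$
So replacing $K$ by $K'=K\cap\{\phi\le\phi(y)\}$ preserves (9). The same inequality shows that $\phi$ is not constant on $\mathbb R^m$, so $y$ is not interior to $K'$. By Lemma 3(c), $\Psi(K')\le0.995\,\Psi(K)$.

*Termination.* Initially $\Psi(K)\le1$, and (9) ensures $\Psi(K)\ge r^d$ throughout. There are at most $d$ reduction steps. After $T$ cutting steps we therefore have
$$r^d\le0.995^T(6d/r)^d,$$
so $T=O(d\log d)$. In particular, $K$ always has polynomially many inequalities, and each step takes $\mathrm{poly}(d)$ operations.

The procedure thus reaches $m=0$, where $A=V_{\rm in}$. It makes one last query, with $V_{\rm in}$ as a prefix. That cut has $\phi(\mathbf 1_A)\ge0$, a contradiction. ∎

**Proof of Theorem 2.** Run the procedure of Lemma 2 with $\phi(y)=w^\top y$, where $w$ is the truncated vector of the queried ordering. This is a cut by (4), and it costs $O(d)$ queries. Return the best prefix seen. For each $A$, some call has $w(A)\ge0$, and (5) gives (6).

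With access to $H$ alone, use the cut $\phi(y)=\kappa^\top y-\min_kH(S_k)$, where $\kappa=w^0$ is the greedy vector of $H$. For each $A$, some call has $\min_kH(S_k)\le\kappa(A)$. Lemma 1 with $M=0$ gives (7). ∎

**Proof of Corollary 1.** The functions $\bar F(S)=F(V\setminus S)$ and $\bar G(S)=G(V\setminus S)$ are normalized and non-decreasing. We have $\bar F(i|S)=-F(i\,|\,V\setminus(S\cup\{i\}))$, and likewise for $\bar G$. So $\bar F$ is $1/\alpha$-weakly DR-submodular and $\bar G$ is $1/\beta$-weakly DR-supermodular. Apply (6) to $\bar F-\bar G$ and return the complement of the output. ∎

### A.3 Proofs for Section 3.3

**Proof of Proposition 1.** For each ordering, query every non-empty prefix once, and use the exact value $0$ at $\emptyset$. Replace negative answers for $F$ by $0$, which does not increase their error. Call the resulting values $\tilde F$ and $\tilde G$.

Let $M=\max_k\{\tilde G(S_k)-\tilde F(S_k)\}\ge0$, and define $\tilde w$ by (3) from the observed values. Its prefix sums are non-negative, so it defines a cut. They are within $2\xi$ of those of $w^M$, so $\|\tilde w-w^M\|_\infty\le4\xi$.

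By Lemma 2, for each $A$ some call has $\tilde w(A)\ge0$. For that call, Lemma 1 gives
$$-4\xi|A|\le w^M(A)\le F(A)/\alpha-\beta\bigl(G(A)-M\bigr).$$
The prefix $\hat S$ with the smallest observed value over all calls satisfies $H(\hat S)\le-M+2\xi$. Combining the two inequalities proves the first claim.

With access to $H$ alone, the observed greedy vector has $\|\tilde\kappa-\kappa\|_\infty\le2\xi$. Use the cut $\tilde\kappa^\top y-\min_k\tilde H(S_k)$. Some call then gives $H(\hat S)-\xi\le\tilde\kappa(A)\le\kappa(A)+2\xi|A|$, and Lemma 1 with $M=0$ completes the proof. ∎

### A.4 Proofs for Section 3.4

**Proof of Theorem 3.** Let $n=\lfloor d/2\rfloor$ and $\theta=1/\beta-1$. The instance is a sum of two components on disjoint sets of $n$ elements. Any leftover element has zero marginals.

Suppose that, for each element, all marginals of a function lie in an interval $[x,x/\gamma]$ with $x\ge0$. Then the function is non-decreasing and $(\gamma,\gamma)$-weakly DR-modular. This condition is preserved by non-negative scaling and by sums over disjoint ground sets, so we check it on each component.

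*A hidden set.* Fix $\omega\in(0,1)$ and a constant $0<\rho_0\le\min\{\beta,(1-\omega)/2\}$. Let $k=\lfloor\rho_0n\rfloor$, $\rho=k/n$ and $\tau=(1-\rho-\omega)k\ge(1-\omega)k/2$. Draw a uniformly random $k$-subset $R$ of an $n$-element set $U$. For $S\subseteq U$, define
$$Z(S)=|S\cap R|-\rho|S|,\qquad D^\pm(S)=(\pm Z(S)-\tau)_+ .$$
The marginals of $Z$ are $1-\rho$ on $R$ and $-\rho$ outside $R$. Consequently:

- $D^+$ has marginals in $[0,1]$ on $R$ and in $[-\rho,0]$ outside $R$. Its maximum is $D^+(R)=\omega k$.
- $D^-$ has marginals in $[-1,0]$ on $R$ and in $[0,\rho]$ outside $R$. Its maximum is $D^-(U\setminus R)=\omega k$.

Call $S$ *balanced* if $D^+(S)=D^-(S)=0$. By the inequality of Hoeffding (1963) for sampling without replacement, a fixed $S$ is unbalanced with probability at most $2\exp(-2\tau^2/k)=e^{-\Omega(d)}$.

*First component.* Let
$$F_1(S)=|S|-(1-\alpha)D^+(S),\qquad G_1(S)=|S|+\theta D^+(S).$$
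The marginals of $F_1$ lie in $[\alpha,1]$ on $R$ and in $[1,1/\alpha]$ outside $R$. Those of $G_1$ lie in $[1,1/\beta]$ on $R$ and, since $\rho\le\beta$, in $[\beta,1]$ outside $R$. On balanced sets, $F_1(S)=G_1(S)=|S|$.

The difference $F_1-G_1=-(1/\beta-\alpha)D^+$ is minimized at $R$, where
$$\frac{G_1(R)}{F_1(R)}=q(\omega):=\frac{1+\theta\omega}{1-(1-\alpha)\omega}.$$
The function $q$ is continuous and non-decreasing, with $q(0)=1$ and $q(1)=1/(\alpha\beta)$. Since $b>a$, we can choose $\omega\in(0,1)$ such that $\mu:=b-a\,q(\omega)$ satisfies
$$0\le\mu\le\bigl(b-a/(\alpha\beta)\bigr)_++\delta/2.\tag{10}$$
Scale both functions by $a/F_1(R)$, a factor that does not depend on $R$. The minimizer $R$ then has cost $a$ and revenue $b-\mu$.

*Second component, model 1.* Take cost $0$ and revenue $\mu|S|/n$. The full instance has a minimizer of cost $a$ and revenue $b$. On sets that are balanced in the first component, $F$ and $G$ do not depend on $R$, and $H\ge-\mu$. By (10), this is the required bound.

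*Second component, model 2.* If $\beta=1$, the previous instance suffices, so assume $\theta>0$. Use an independent copy of the hidden set, with its own constants $\omega$ and $\rho_0$. Choose $\omega$ close to $1$, and then $\rho_0$ small, so that also
$$\rho_0<\theta\omega\qquad\text{and}\qquad\frac{\mu}{1-\rho_0+\theta\omega}\le\beta\mu+\frac\delta2.\tag{11}$$
This is possible because $1+\theta=1/\beta$. Let
$$F_2(S)=\frac{|S\cap R|}{\beta\rho},\qquad G_2(S)=F_2(S)+|S|+\frac\theta\rho D^-(S).$$
The cost $F_2$ is modular. The marginals of $G_2$ lie in $[1+\frac1\rho,\,1+\frac1{\beta\rho}]$ on $R$ and in $[1,1/\beta]$ outside $R$, as required.

The profit $G_2-F_2$ is the maximum of $|S|$ and $|S|-\frac\theta\rho(Z(S)+\tau)$. The first function is at most $n$. The second has marginals $1+\theta>0$ outside $R$. On $R$, its marginals are $1-\theta(1-\rho)/\rho<0$, since $\rho<\theta\omega\le\theta(1-\rho)$. Its maximum is therefore attained at $U\setminus R$, and equals $n(1-\rho+\theta\omega)>n$. So $U\setminus R$ minimizes $F_2-G_2$, and it has cost $0$.

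Scale both functions by $\mu/\bigl(n(1-\rho+\theta\omega)\bigr)$. The full instance again has a minimizer of cost $a$ and revenue $b$. On sets that are balanced in both components, $H$ does not depend on the hidden sets. By (11) and (10), on such sets
$$H\ge-\frac{\mu}{1-\rho+\theta\omega}\ge-\beta\mu-\frac\delta2\ge\min\{0,\ a/\alpha-\beta b\}-\delta .$$

*Indistinguishability.* In either model, fix the random bits of the algorithm. Run it for at most $e^{cd}$ queries, answering with $D^+$ and $D^-$ replaced by zero. Its queries and output then form a list of at most $e^{cd}+1$ sets that does not depend on the hidden sets.

For small enough $c>0$ and large $d$, a union bound shows that all these sets are balanced with probability at least $1-e^{-cd}$. In that event, the run on the true instance is identical, and its output obeys the bound above. Averaging over the random bits completes the proof. ∎
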